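# THE EMPIRICAL RENEWAL FUNCTION: A SHORT PROOF OF THE GRÜBEL–PITTS THEOREMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a step distribution with positive mean we give a short proof of the theorems of Grübel and Pitts on the empirical renewal function, in their weighted supremum norm on the whole line. Strong consistency is obtained from a finite second moment. Asymptotic normality and, for nondegenerate distributions, asymptotic validity of bootstrap confidence regions are obtained from a finite moment of order greater than four. The argument rests on a single convolution inequality and on the classical theorems of Blackwell and Donsker.

*AMS subject classifications.* Primary 60K05; secondary 62G05, 62G09.

*Key words and phrases.* Renewal function, nonparametric estimation, functional central limit theorem, bootstrap.

## 1. Introduction

Suppose that a component is replaced whenever it fails, and that the successive lifetimes $X_1,X_2,\dots$ are independent with distribution function $F$. Installations then take place at the times $S_0=0$, $S_k=X_1+\dots+X_k$, and their expected number up to time $t$ is the renewal function

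$$U(t)=\sum_{k=0}^\infty \mathbb P(S_k\le t).$$

If the $X_i$ may be negative, the same series counts the visits of a random walk to $(-\infty,t]$. We work in this two-sided setting throughout.

Grübel and Pitts (1993) regarded $U$ as the value $\Psi(F)$ of a functional and estimated it by applying $\Psi$ to the empirical distribution function. Under moment conditions they proved that the estimator is consistent and asymptotically normal on the whole line, and that it can be bootstrapped. Most of their effort goes into controlling $\Psi(G)$ at $\pm\infty$, uniformly for $G$ near $F$. For this they use sharp renewal bounds, a stochastic ordering construction, a two-parameter family of function spaces and limit theorems for weighted empirical processes.

The idea of the present paper is that one well-chosen norm $\|\cdot\|_*$ for the input of $\Psi$ makes these tools unnecessary. With $\|\cdot\|$ the norm of Grübel and Pitts, an elementary estimate gives

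$$\|\Psi(G)-\Psi(F)\|\le 4\,\|G-F\|_*\,\|\Psi(F)\|\,\|\Psi(G)\|$$

whenever $F$ and $G$ have positive means and finite variances. For $G$ close to $F$ the last factor can be absorbed into the left-hand side. The uniform control is therefore automatic, and $\Psi$ is locally Lipschitz. Moreover, $\|\cdot\|_*$ is a sum of local suprema, so the unweighted Donsker theorem carries over to it by dominated convergence.

Section 2 states the results and Section 3 proves them. Section 4 discusses earlier work, including what is taken over from Grübel and Pitts, and comments on the hypotheses.

## 2. Main results

Let $\mathscr F$ be the set of distribution functions with finite second moment and positive mean. For $G\in\mathscr F$ put $\Psi(G)=U_G=\sum_{k\ge0}G^{\star k}$, where $\star$ denotes convolution. If the mean of $G$ is not positive, put $\Psi(G)=0$.

Throughout, $X_1,X_2,\dots$ are i.i.d. with distribution function $F\in\mathscr F$ and mean $\mu$, and $U=\Psi(F)$. The *empirical renewal function* is $\hat U_n=\Psi(\hat F_n)$, where $\hat F_n$ is the empirical distribution function of $X_1,\dots,X_n$. Put

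$$\rho(t)=1+\max(t,0),\qquad \|f\|=\|f\|_{0,-1}=\sup_{t\in\mathbb R}|f(t)|/\rho(t).$$

Let $D_{0,-1}$ be the Banach space of cadlag functions $f$ for which $f/\rho$ has finite limits at $\pm\infty$. It carries the $\sigma$-field generated by the closed balls. Convergence in distribution means convergence of the expectations of all bounded, continuous and measurable real functions on this space.

**THEOREM 2.1.** *If $F$ has finite second moment and positive mean, then $\|\hat U_n-U\|\to0$ almost surely.*

Grübel and Pitts assume a moment of order greater than two here. The next two theorems are exactly theirs. They use the condition

$$\int|x|^\beta F(dx)<\infty\quad\text{for some }\beta>4,\qquad \int x\,F(dx)>0. \tag{2.1}$$

**THEOREM 2.2.** *Under (2.1), $\sqrt n(\hat U_n-U)$ converges in distribution in $D_{0,-1}$ to a centred Gaussian process $Z$. With $V=U\star U$, its covariance is*

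$$\operatorname{cov}(Z_s,Z_t)=\iint F\big((s-x)\wedge(t-y)\big)V(dx)V(dy)-F\star V(s)\;F\star V(t).$$

For the bootstrap, let $\hat F_n^*$ be the empirical distribution function of $n$ values drawn with replacement from $X_1,\dots,X_n$. Define

$$\hat R_n(z)=\mathbb P\big(\sqrt n\,\|\Psi(\hat F_n^*)-\hat U_n\|\le z\ \big|\ \hat F_n\big),\qquad \hat q_n(\alpha)=\inf\{z:\hat R_n(z)\ge\alpha\}.$$

**THEOREM 2.3.** *Assume (2.1) and that $0<F(x)<1$ for some $x$. Then, for $0<\alpha<1$,*

$$\lim_{n\to\infty}\mathbb P\big(\sqrt n\,\|\hat U_n-U\|\le\hat q_n(\alpha)\big)=\alpha .$$

## 3. Proofs

Subsection 3.1 introduces the norm, and subsection 3.2 proves the convolution inequality. Subsection 3.3 deduces the local properties of $\Psi$, and subsection 3.4 deals with the empirical process. The theorems are proved in subsection 3.5.

Apart from standard inequalities and laws of large numbers, we use three classical results. Call $F$ *arithmetic* if it is concentrated on $d\mathbb Z$ for some $d>0$, and then take the largest such $d$. Put $\Lambda=d\mathbb Z$ in the arithmetic case and $\Lambda=\mathbb R$ otherwise.

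- **Elementary renewal theorem** [Gut (1988), Chapter III]. For $G\in\mathscr F$, the function $U_G$ is finite and $U_G(t)/t\to1/\int x\,G(dx)$ as $t\to\infty$. In particular $U_G\in D_{0,-1}$.
- **Blackwell's theorem** [Feller (1971), Section XI.9]. For $a<b$ in $\Lambda$, we have $U(t-a)-U(t-b)\to(b-a)/\mu$ as $t\to\infty$.
- **Donsker's theorem, almost sure form** [Shorack and Wellner (1986), Section 3.1]. On some probability space there are a Brownian bridge $B$ and, for each $n$, the empirical distribution function $\Gamma_n$ of $n$ independent uniform variables on $(0,1)$, such that $B_n(u)=\sqrt n(\Gamma_n(u)-u)$ satisfies $\|B_n-B\|_\infty\to0$ almost surely.

All random functions below are right continuous. Their suprema may thus be taken over countable sets, which settles the questions of measurability.

### 3.1. Function spaces

For measurable $f:\mathbb R\to\mathbb R$ define

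$$m_k(f)=\sup_{k\le x<k+1}|f(x)|,\qquad \|f\|_*=\sum_{k\in\mathbb Z}\rho(-k)\,m_k(f).$$

The weight is dictated by the inequality $\rho(t-k)\le\rho(t)\rho(-k)$.

For a distribution function $G$, put $p_k(G)=1-G(k)$ if $k\ge0$ and $p_k(G)=G(k+1)$ if $k<0$. With $e_G=1_{[0,\infty)}-G$ we have $m_k(e_G)\le p_k(G)$. Hence, if $G$ has a finite second moment,

$$\|e_G\|_*\le\sum_k\rho(-k)\,p_k(G)<\infty. \tag{3.1}$$

Call $h$ *admissible* if it is cadlag, $\|h\|_*<\infty$ and, in the arithmetic case, $h$ is constant on each interval $[jd,(j+1)d)$. An admissible function is a $\|\cdot\|_*$-limit of linear combinations of indicators $1_{[a,b)}$ with $a,b\in\Lambda$. Indeed, its part outside a large interval has small norm, and on that interval it is a uniform limit of such combinations.

### 3.2. Convolution

We use the same symbol for a renewal function and its measure, and write $f\star U_G(t)=\int f(t-y)\,U_G(dy)$. The measure $U_G\star U_H$ is the image of $U_G\otimes U_H$ under addition.

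**LEMMA 3.1.** *Let $G,H\in\mathscr F$ and $\|f\|_*<\infty$. Then the double integral defining $f\star U_G\star U_H$ converges absolutely, and*

$$\|f\star U_G\star U_H\|\le4\,\|f\|_*\|U_G\|\,\|U_H\|. \tag{3.2}$$

*Further,*

$$U_G-U_H=(G-H)\star U_G\star U_H. \tag{3.3}$$

PROOF. Restarting the random walk at its first visit to an interval of length one shows that $U_G$ gives this interval mass at most $U_G(1)\le2\|U_G\|$. If $y+y'\in(s-1,s]$, then $y\le s/2$ or $y'\le s/2$. Therefore

$$(U_G\star U_H)\big((s-1,s]\big)\le U_G(s/2)\,U_H(1)+U_H(s/2)\,U_G(1)\le4\rho(s)\|U_G\|\,\|U_H\|.$$

Take $s=t-k$, multiply by $m_k(f)$ and sum over $k$. This bounds $|f|\star U_G\star U_H(t)$ by $4\rho(t)\|f\|_*\|U_G\|\|U_H\|$, which proves (3.2).

The series for $U_G$ gives $e_G\star U_G=1_{[0,\infty)}$, and likewise for $H$. By (3.1) and Fubini's theorem,

$$e_H\star U_G\star U_H=U_G,\qquad e_G\star U_G\star U_H=U_H.$$

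Subtraction gives (3.3). □

### 3.3. Local properties of the renewal functional

**PROPOSITION 3.2.** *Let $G$ be a distribution function with finite second moment and $\|G-F\|_*<\min\{\mu,\,1/(8\|U\|)\}$. Then $G\in\mathscr F$ and*

$$\|U_G\|\le2\|U\|,\qquad \|U_G-U\|\le8\|U\|^2\|G-F\|_* .$$

PROOF. The means of $G$ and $F$ differ by at most $\int|G-F|\,dx\le\|G-F\|_*<\mu$. So $G\in\mathscr F$, and in particular $\|U_G\|<\infty$. By Lemma 3.1,

$$\|U_G-U\|\le4\|G-F\|_*\|U\|\,\|U_G\|\le\tfrac12\|U_G\|.$$

Hence $\|U_G\|\le2\|U\|$. Inserting this into the middle term gives the second bound. □

Condition (2.1) will be used only through the following consequences, where $x^-=\max(-x,0)$:

$$\int x^-\,U(dx)<\infty,\qquad V(t)<\infty\ \text{ for all }t,\qquad \sum_k\rho(-k)\sqrt{p_k(F)}<\infty. \tag{3.4}$$

To verify them, recall the Marcinkiewicz–Zygmund bound $E|S_k-k\mu|^\beta=O(k^{\beta/2})$. It gives

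$$ES_k^-\le (k\mu)^{1-\beta}E|S_k-k\mu|^\beta=O(k^{1-\beta/2}),\qquad \mathbb P(S_k\le t)=O(k^{-\beta/2}).$$

The first two quantities in (3.4) are $\sum_k ES_k^-$ and $\sum_k(k+1)\mathbb P(S_k\le t)$, so both are finite. The third is finite because $p_k(F)=O(|k|^{-\beta})$.

**PROPOSITION 3.3.** *Assume (2.1). Let $G_n$ be distribution functions with finite second moments, let $r_n\to\infty$, and let $h$ be admissible. Then*

$$\|r_n(G_n-F)-h\|_*\to0\quad\text{implies}\quad\|r_n(\Psi(G_n)-U)-h\star V\|\to0 .$$

PROOF. Put $U_n=\Psi(G_n)$. Proposition 3.2 applies for large $n$ and gives $\|U_n\|\le2\|U\|$ and $\|U_n-U\|\to0$. By (3.3),

$$r_n(U_n-U)=r_n(G_n-F)\star U\star U_n.$$

By (3.2), the linear maps $f\mapsto f\star U\star U_n$ and $f\mapsto f\star V$ are uniformly bounded from $\|\cdot\|_*$ to $\|\cdot\|$. It therefore suffices to prove

$$\|h\star U\star U_n-h\star U\star U\|\to0,$$

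and to do so only for $h=1_{[a,b)}$ with $a,b\in\Lambda$.

For such $h$, the function $g=h\star U=U(\cdot-a)-U(\cdot-b)$ has a finite limit $\ell$ at $+\infty$, by Blackwell's theorem. Given $\varepsilon>0$, choose $L\ge0$ with $|g-\ell|\le\varepsilon$ on $[L,\infty)$. Let $g_0$ equal $g$ on $(-\infty,L)$ and $\ell$ on $[L,\infty)$. Then $|g-g_0|\le\varepsilon1_{[0,\infty)}$, so

$$\|(g-g_0)\star U_n\|+\|(g-g_0)\star U\|\le3\varepsilon\|U\|.$$

The function $g_0$ is the distribution function of a signed measure $\nu$ on $(-\infty,L]$. Apart from a possible atom at $L$, this measure is the restriction of a difference of two translates of $U$. Thus $c=\int\rho(-x)\,|\nu|(dx)$ is finite by (3.4), and Fubini's theorem gives

$$|g_0\star U_n(t)-g_0\star U(t)|=\Big|\int(U_n-U)(t-x)\,\nu(dx)\Big|\le c\,\rho(t)\,\|U_n-U\|.$$

Consequently $\limsup_n\|g\star U_n-g\star U\|\le3\varepsilon\|U\|$, and $\varepsilon$ was arbitrary. □

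### 3.4. Empirical distribution functions

Assume (2.1) in this subsection. The following lemma turns uniform convergence into convergence in $\|\cdot\|_*$.

**LEMMA 3.4.** *Let $Y_n$ and $Y$ be cadlag processes with $\|Y_n-Y\|_\infty\to0$ almost surely, and suppose that*

$$E\,m_k(Y_n)^2\le16\,p_k(F)\quad\text{for all }n\text{ and }k. \tag{3.5}$$

*Then $Y$ satisfies the same bound, $E\|Y\|_*<\infty$, and $E\|Y_n-Y\|_*\to0$.*

PROOF. The first two assertions follow from Fatou's lemma and (3.4). For fixed $k$, the variables $m_k(Y_n-Y)$ tend to zero almost surely and have $L^2$-norm at most $8\sqrt{p_k(F)}$. Their expectations therefore tend to zero. By (3.4), dominated convergence applies to the sum over $k$. □

Take $(\Gamma_n,B_n,B)$ as in Donsker's theorem and, on a product space, an independent copy $(\Gamma_n',B_n',B')$. Put

$$F_n=\Gamma_n\circ F,\qquad F_n^*=\Gamma_n'\circ F_n .$$

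For any distribution function $H$, the composition $\Gamma_n\circ H$ is the empirical distribution function of a sample of size $n$ from $H$. So for each $n$ the pair $(F_n,F_n^*)$ has the law of $(\hat F_n,\hat F_n^*)$.

**PROPOSITION 3.5.** *The functions $B\circ F$ and $B'\circ F$ are almost surely admissible, and*

$$E\|\sqrt n(F_n-F)-B\circ F\|_*\to0,\qquad E\|\sqrt n(F_n^*-F_n)-B'\circ F\|_*\to0 .$$

PROOF. We have $\sqrt n(F_n-F)=B_n\circ F$ and $\sqrt n(F_n^*-F_n)=B_n'\circ F_n$. Almost surely, the first process converges uniformly to $B\circ F$. Hence $\|F_n-F\|_\infty\to0$, and uniform continuity of $B'$ shows that the second converges uniformly to $B'\circ F$.

It remains to check (3.5). The process $B_n(u)/(1-u)$, $0\le u<1$, is a martingale with variance $u/(1-u)$. For $p\le\frac12$, Doob's inequality gives $E\sup_{u\le p}B_n(u)^2\le8p$, and by symmetry the same holds for the supremum over $u\ge1-p$. In particular $E\|B_n\|_\infty^2\le8$, so both bounds hold for all $p\in[0,1]$ with $16p$ in place of $8p$. This gives

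$$E\,m_k(B_n\circ H)^2\le16\,p_k(H)$$

for every fixed distribution function $H$.

For the first process take $H=F$. For the second, condition on $F_n$ and use $E\,p_k(F_n)=p_k(F)$. Lemma 3.4 now gives the two limits and shows that $B\circ F$ and $B'\circ F$ have finite $\|\cdot\|_*$-norm. They are cadlag and constant wherever $F$ is constant, hence admissible. □

### 3.5. Proofs of the theorems

PROOF OF THEOREM 2.1. Put $\tau_L(G)=\sum_{|k|>L}\rho(-k)p_k(G)$ for $L\in\mathbb N$. Then

$$\|\hat F_n-F\|_*\le(2L+1)(L+1)\|\hat F_n-F\|_\infty+\tau_L(\hat F_n)+\tau_L(F).$$

Here $\tau_L(\hat F_n)$ is an average of $n$ i.i.d. variables with mean $\tau_L(F)$. By the Glivenko–Cantelli theorem and the strong law, the right-hand side tends almost surely to $2\tau_L(F)$. By (3.1) this tends to zero as $L\to\infty$. So $\|\hat F_n-F\|_*\to0$ almost surely, and Proposition 3.2 applies. □

PROOF OF THEOREM 2.2. Put $Z=(B\circ F)\star V$ and $Z'=(B'\circ F)\star V$. By Proposition 3.5, every subsequence has a further subsequence along which, almost surely and in $\|\cdot\|_*$,

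$$\sqrt n(F_n-F)\to B\circ F,\qquad \sqrt n(F_n^*-F)\to B\circ F+B'\circ F.$$

Applying Proposition 3.3 along these subsequences shows that, in probability,

$$\|\sqrt n(\Psi(F_n)-U)-Z\|\to0,\qquad \|\sqrt n(\Psi(F_n^*)-U)-Z-Z'\|\to0. \tag{3.6}$$

Since $D_{0,-1}$ is complete, the first relation shows that $Z\in D_{0,-1}$ almost surely. It also gives the asserted convergence in distribution.

It remains to identify the law of $Z$. The standard deviation $\sigma(x)$ of $B(F(x))$ satisfies $m_k(\sigma)\le\sqrt{p_k(F)}$. By (3.4) and Lemma 3.1, $\sigma\star V$ is finite. Thus $Z_t=\int B(F(t-x))\,V(dx)$ converges as a Bochner integral in the closed linear span of the $B(u)$ in $L^2$. Hence $Z$ is centred Gaussian, and

$$\operatorname{cov}(Z_s,Z_t)=\iint\Big[F\big((s-x)\wedge(t-y)\big)-F(s-x)F(t-y)\Big]V(dx)V(dy). \tag{3.7}$$

The two terms may be integrated separately because $F\star V\le V<\infty$. □

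For the bootstrap we need to know that $\|Z\|$ has no atoms.

**LEMMA 3.6.** *Under the assumptions of Theorem 2.3, $R(z)=\mathbb P(\|Z\|\le z)$ is continuous.*

PROOF. Choose $t$ with $0<F(t)<1$. The integrand in (3.7) is nonnegative and $V$ has mass at least one at the origin. So $\operatorname{var}Z_t\ge F(t)(1-F(t))>0$, which excludes an atom at zero.

Now let $z>0$. For $j\ge2$ let $B^{(j)}$ be the linear interpolation of $B$ at the points $i/j$, $0\le i\le j$. It is the conditional expectation of $B$ given these values, and it is independent of $B-B^{(j)}$. By Jensen's inequality $B^{(j)}\circ F$ satisfies (3.5), and it converges uniformly to $B\circ F$. Lemmas 3.4 and 3.1 therefore show that

$$W_j=\big((B-B^{(j)})\circ F\big)\star V$$

satisfies $E\|W_j\|\to0$.

The difference $Z-W_j$ is a linear function of a standard normal vector in $\mathbb R^{j-1}$ that is independent of $W_j$. Write this vector in polar coordinates $(r,\theta)$. Then $Z=W_j+r\,f_\theta$, where $f_\theta$ depends on $\theta$ only, and $r$ has a density and is independent of $(\theta,W_j)$. The function $r\mapsto\|W_j+rf_\theta\|$ is convex on $[0,\infty)$. If its initial value $\|W_j\|$ is less than $z$, it takes the value $z$ at most once. Conditioning on $(\theta,W_j)$ gives

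$$\mathbb P(\|Z\|=z)\le\mathbb P(\|W_j\|\ge z)\to0.\qquad\square$$

PROOF OF THEOREM 2.3. The event in question depends on the data only through $\hat F_n$, so we may use $(F_n,F_n^*)$ in place of $(\hat F_n,\hat F_n^*)$. Subtracting the two relations in (3.6) shows that

$$\Delta_n=\sqrt n\,\|\Psi(F_n^*)-\Psi(F_n)\|\to\|Z'\|\quad\text{in probability}.$$

The variable $\|Z'\|$ is independent of $F_n$ and has the continuous distribution function $R$. Hence, for each $z$,

$$E|\hat R_n(z)-R(z)|\le E\big|1_{\{\Delta_n\le z\}}-1_{\{\|Z'\|\le z\}}\big|\to0 .$$

Given $0<\varepsilon<\min(\alpha,1-\alpha)$, choose $z_\pm$ with $R(z_\pm)=\alpha\pm\varepsilon$. With probability tending to one we have $\hat R_n(z_-)<\alpha<\hat R_n(z_+)$, and therefore $z_-\le\hat q_n(\alpha)\le z_+$. By (3.6),

$$\mathbb P\big(\sqrt n\,\|\hat U_n-U\|\le z_\pm\big)\to\alpha\pm\varepsilon .$$

So every limit point of the coverage probability lies in $[\alpha-\varepsilon,\alpha+\varepsilon]$. □

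## 4. Comments

### 4.1. Earlier work

Frees (1986) and Markovich and Krieger (2006) estimate $U$ on bounded intervals by truncated series. Harel, O'Cinneide and Schneider (1995) study the asymptotics of the sample renewal function for lifetimes. Politis and Pitts (2000) carry the approach of Grübel and Pitts over to solutions of renewal-type equations. For the two-sided statements on the whole line, the only earlier proof known to us is that of Grübel and Pitts (1993).

We keep three ideas from that proof:

- the identity (3.3), which is their Lemma 3.10 and is reproved above;
- testing convergence of convolution operators on indicators of intervals;
- treating the bootstrap with two independent uniform empirical processes and linearizing twice at $F$, a device they trace to Shorack (1982) and Gill (1989).

Other ingredients have familiar origins. The norm $\|\cdot\|_*$ is a weighted Wiener amalgam norm, of the kind that underlies direct Riemann integrability. The absorption step in Proposition 3.2 is the usual argument for continuity of inversion in a Banach algebra. Lemma 3.6 is a known type of result, which Grübel and Pitts derive from Tsirelson (1975). The proof by conditioning and convexity is in the spirit of the stratification method in Davydov, Lifshits and Smorodina (1998).

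The simplification comes from three places.

1. Lemma 3.1 estimates the double convolution in one step, in terms of the norm in which the theorems are stated. This replaces the two-parameter family of spaces and its two convolution inequalities. Through Proposition 3.2 it also removes the need for the bounds of Daley (1980) and for moments of the minimum of the walk.
2. Proposition 3.3 needs only a cut at one point $L$. The stochastic ordering construction disappears.
3. Lemma 3.4 treats the sample and the resample together. It replaces the weighted limit theorem of O'Reilly (1974) and the modulus of continuity argument for the bootstrap.

Blackwell's theorem is not an additional requirement. Grübel and Pitts also need $h\star U$ to have a limit at $+\infty$, when they apply their Proposition 3.13 to this function.

### 4.2. Moment conditions

In Theorems 2.2 and 2.3 it is enough that $\mu>0$, that the negative part of $X_1$ have a moment of order greater than four, and that the positive part have a moment of order greater than two. Only (3.4) has to be checked. Its third part holds because $\rho(-k)=1$ for $k\ge0$. For the other two, replace $X_i$ by $X_i\wedge c$, with $c$ so large that the mean stays positive. The new steps satisfy (2.1), and the replacement can only increase $ES_k^-$ and $\mathbb P(S_k\le t)$. In particular, for lifetimes a moment of order greater than two suffices.

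### 4.3. Arithmetic distributions

The lattice requirement in the definition of admissibility cannot be omitted. Let $F$ be the unit mass at $1$, and obtain $G_n$ by moving mass $n^{-1/2}$ to the point $1/2$. Then $\sqrt n(G_n-F)=h=1_{[1/2,1)}$. For integers $j\ge0$ we have $h\star V(j)=0$ and $h\star V(j+\frac12)=j+1$, so $h\star V\notin D_{0,-1}$ and the conclusion of Proposition 3.3 fails. Proposition 3.14 of Grübel and Pitts therefore needs a restriction of this kind as well. Their theorems are unaffected, since $B\circ F$ is admissible.

### 4.4. Summary

The identity (3.3) expresses the estimation error exactly as a linear operator applied to $\hat F_n-F$. Inequality (3.2) bounds these operators, and Blackwell's theorem makes them converge. Consistency follows from the bound. Under (2.1), the two distributional results then follow from Donsker's theorem.
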